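# How many sensors identify $m$ spherical waves? Application to Gaussian process regression for the wave equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a wave emitted in $\mathbb R^d$, $d\ge2$, by at most $m$ point sources and recorded by $q$ point sensors. The positions, the emitted signals and the wave speed are all unknown. In the first part of this article, we prove that for all sufficiently large $m$, the least number of sensors that determines these unknowns is exactly $2m+d-1$. Almost every array of that size identifies all configurations at once, and no smaller array does. The proof rests on a sharp linear independence theorem for Green's functions sampled at generic points. In the second part, we study the 3 dimensional wave equation whose initial conditions are a sum of $m$ radial bumps with unknown centres and profiles. For large $m$ the threshold is $2m+2$, while $m+3$ sensors suffice for almost every draw from a Gaussian prior with full support. From these numbers of sensors on, wave informed Gaussian process regression tuned by marginal likelihood consistently recovers the speed, the centres and the initial conditions. Explicit linear bounds hold for every $m$.

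## 1. Introduction

A physically informed regression method returns an estimate whether or not the data determine the quantity of interest. Before trusting it, one needs to know how many sensors the underlying inverse problem requires.

The wave informed Gaussian process regression (WIGPR) of Henderson, Noble and Roustant [6, 7] raises this question in a precise form. The initial conditions of the 3D wave equation are modelled as radial bumps with Gaussian process profiles. The centres and the wave speed are then fitted to a few time series by maximizing the marginal likelihood. With one bump, this resembles multilateration. With several, the signals overlap and may cancel, and each bump carries infinitely many unknowns. The experiments of [6] involve one or two bumps and up to 30 sensors. They leave open whether the problem has a unique solution, and whether the method converges to it.

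### 1.1. State of the art

Uniqueness for point sources is classical when the wave is observed on a surface. See [5], and [2] for sources that share one unknown signal. The recent article [13] localizes sparse sources from boundary data when the speed is unknown.

For finitely many sensors, the results known to us concern either a single source or sources described by finitely many parameters. One moving source is treated in [8]. Point sources with frequency independent strengths are recovered from sparse multi-frequency data in [9], and in [12] for the biharmonic equation with $6m-2$ sensors. Boutin and Kemper [1] match the arrival times of pulses with unknown emission times. For positive heat sources with a common radial profile, Jin and Zhou [10] show that $dm+1$ is the sharp number of measurement points if every design in general position is required to work.

Arbitrary unknown signals are the subject of array processing. Wax and Ziskind [17] derive identifiability from the *hypothesis* that any $q$ response vectors of an array of $q$ sensors are linearly independent. For spherical waves with unrestricted positions this hypothesis fails, even when all frequencies are used (see the proof of Proposition 10). We have found no result giving the correct substitute.

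### 1.2. Contribution

We prove that there is a constant $q_0$, depending only on $d$, with the following properties.

* **Independence (Proposition 3).** For almost every array of $q\ge q_0$ sensors, the responses to any $q-d+1$ distinct point sources are linearly independent, even with frequency dependent coefficients. The number $q-d+1$ is optimal.
* **The exact number of sensors (Propositions 9 and 10).** Almost every array of $q\ge\max(2m+d-1,q_0)$ sensors determines the speed, positions and signals of every configuration of at most $m$ sources. No array of $2m+d-2$ sensors does. The sources need not be generic, separated or positive.
* **Typical signals (Propositions 9, 10 and 12).** For signals satisfying an incoherence condition, $\max(m+d,q_0)$ sensors suffice. For point sources in dimension 3, the number $m+3$ cannot be lowered.
* **Consistency of WIGPR (Propositions 11 and 13).** With $\max(2m+2,q_0)$ generic sensors outside the bumps, WIGPR is consistent as the sampling rate grows. With $2m+1$ sensors, no method is consistent for all initial conditions made of at most $m$ bumps.

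The constant $q_0$ given by the proof is very large, and we do not determine the exact threshold for small $m$. We do show that $2(d+1)m+1$ generic sensors suffice for every $m$. Some restriction on $m$ is unavoidable, because the formula $2m+d-1$ is false for $m=1$ (Remark 4.1).

Several tools are borrowed. The passage from independence to identifiability is that of [17]. Describing generic points by algebraic independence is standard in rigidity theory [3]. Proposition 5 is related to the description of tropical discriminants in [4], and the random sampling in Proposition 7 is inspired by [11].

**Organization of the paper.** Section 2 sets up the model and the algebraic tools. Section 3 proves the independence theorem, and Section 4 deduces the sensor counts. Section 5 treats radial initial conditions and WIGPR. Section 6 lists the remaining questions.

## 2. Notations and background

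### 2.1. Notations

**N.1** The sensors are points $x_1,\dots,x_q\in\mathbb R^d$, with $d\ge2$. An *emitter* is a pair $(a_j,c_j)$, where $c_j>0$ is a speed and $a_j\in\mathbb R^d$ is not a sensor. We write $r_{ij}=|x_i-a_j|$ and $\tau_{ij}=r_{ij}/c_j$.

**N.2** A *signal* is a real distribution $f$ on $\mathbb R$, with support bounded on the left, such that $e^{-\sigma t}f$ is tempered for some $\sigma$. Its Laplace transform $\hat f(s)$ is holomorphic in a right half-plane and determines $f$.

**N.3** For a set $S$ of real numbers and points, $\langle S\rangle$ is the field of real numbers that are algebraic over the field generated by these numbers and by the coordinates of these points. Such a field is called *closed*.

**N.4** A family of points is *generic over a field $E$* if all its coordinates are algebraically independent over $E$. The array is *generic* if it is generic over $\mathbb Q$. Since there are countably many rational polynomials, Lebesgue almost every array is generic.

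### 2.2. Point sources

A *configuration* consists of a speed $c>0$ and a nonempty finite set of distinct points $a_j$, none of them a sensor, each carrying a nonzero signal $f_j$. It generates the causal solution of
$$c^{-2}\partial_t^2w-\Delta w=\sum_jf_j(t)\,\delta_{a_j}(x).$$
Its *recordings* are the signals $w(x_i,\cdot)$. With $\nu=d/2-1$ and $K_\nu$ the modified Bessel function, they are given by
$$\hat w(x_i,s)=\sum_jG(r_{ij},s/c)\,\hat f_j(s),\qquad G(r,z)=(2\pi)^{-d/2}(z/r)^\nu K_\nu(zr).\tag{2.1}$$
For $d=3$, $G(r,z)=e^{-zr}/(4\pi r)$.

The *transfer matrix* of a family of emitters is $\mathbf G(s)=[G(r_{ij},s/c_j)]_{i,j}$. Its rank is taken over the field of functions that are meromorphic in some right half-plane.

### 2.3. The formal transfer matrix

Let $\mathcal R$ be the integral domain of finite sums $\sum_\mu p_\mu(y)X^\mu$, where the exponents $\mu$ are real and the $p_\mu\in\mathbb R[[y]]$ are formal power series. One should think of $X=e^{-s}$ and $y=1/s$.

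The *order* of a nonzero element is the least $\mu$ with $p_\mu\neq0$. Its *sign* is the sign of the first nonzero coefficient of that $p_\mu$. In a product, orders add and signs multiply. We will often use the following observation.

> **(C)** If a sum of nonzero elements of $\mathcal R$ vanishes, then both signs occur among the terms of least order.

Let $\kappa(z)=(2z/\pi)^{1/2}e^zK_\nu(z)$. By Hankel's expansion [15, §10.40], $\kappa(z)\sim\sum_{l\ge0}\kappa_lz^{-l}$ as $|z|\to\infty$, uniformly for $|\arg z|\le\pi$. The $\kappa_l$ are real and $\kappa_0=1$. With $\alpha=(d-1)/2$, define the *formal transfer matrix* $A$ by
$$A_{ij}=r_{ij}^{-\alpha}\Big(\sum_{l\ge0}\kappa_l\,(y/\tau_{ij})^l\Big)X^{\tau_{ij}}\in\mathcal R.\tag{2.2}$$
The entry $A_{ij}$ has order $\tau_{ij}$ and positive sign.

**Proposition 1.** *If a minor of $\mathbf G$ vanishes identically, the same minor of $A$ is zero.*

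*Proof.* Up to a nonzero factor depending only on $j$ and $s$, the entry $\mathbf G_{ij}(s)$ equals $r_{ij}^{-\alpha}\kappa(s\tau_{ij})e^{-s\tau_{ij}}$. After removing these factors, the minor is a finite sum $\sum_\mu D_\mu(s)e^{-\mu s}$. Each $D_\mu$ is holomorphic and bounded on $\{\operatorname{Im}s\ge0,\ |s|\ge1\}$. Its asymptotic series is the coefficient of $X^\mu$ in the minor of $A$.

Suppose that some $D_\mu$ is not identically zero, and take the least such $\mu$. As the sum vanishes, $D_\mu$ decays exponentially along the positive axis. The map $\zeta=s+1/s$ sends our region onto the upper half-plane. There, a nonzero bounded holomorphic function $D$ satisfies $\int_{\mathbb R}\log|D(\zeta)|(1+\zeta^2)^{-1}d\zeta>-\infty$, which rules out such decay. So all the $D_\mu$ vanish. ∎

### 2.4. Distances to generic sensors

**Proposition 2.** *Let the array be generic, let $I$ be a set of sensor indices, and let $E$ be a closed field.*

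*(i) Suppose that $(x_i)_{i\in I}$ is generic over a subfield $E_0$ of $E$, and that $E$ has transcendence degree at most $b$ over $E_0$. After discarding at most $b$ sensors, the family is generic over $E$.*

*(ii) If $x_i$ is generic over $E$ and $a_1,\dots,a_k\in E^d$ are distinct, then $1,|x_i-a_1|,\dots,|x_i-a_k|$ are linearly independent over $E$. In particular, if $E$ contains the coordinates and speeds of two distinct emitters $j,l$, then*
$$\tau_{ij}-\tau_{il}\notin E.\tag{2.3}$$

*(iii) If $x_i\in E^d$ for all $i\in I$ and $a\notin E^d$, the numbers $|x_i-a|$, $i\in I$, span a $\mathbb Q$-subspace of $\mathbb R/E$ of dimension at least $|I|-2d$.*

*Proof.* (i) Adjoin the sensors to $E$ one at a time, and discard those that raise the transcendence degree by less than $d$. The total increase is at least $d|I|-b$, so at most $b$ are discarded.

(ii) Suppose that $b_0+\sum b_j|x_i-a_j|=0$ with coefficients in $E$. The product of the functions $b_0+\sum\pm b_j|\xi-a_j|$, over all choices of signs, is a polynomial in $\xi$ with coefficients in $E$. It vanishes at $x_i$, hence identically. The factors are analytic on the connected set $\mathbb R^d\setminus\{a_1,\dots,a_k\}$, so one of them is identically zero. Since $|\xi-a_j|$ is not differentiable at $a_j$, all coefficients vanish. This gives (2.3), including when $a_j=a_l$, for then $c_j\ne c_l$.

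(iii) Some coordinate of $a$ is transcendental over $E$. Hence there is a derivation $D:\mathbb R\to\mathbb R$ vanishing on $E$ such that $v=Da\neq0$. By (i), all but $2d$ of the sensors are generic over $\langle a,v\rangle$. For these sensors consider
$$\beta_i=D|x_i-a|=\frac{v\cdot(a-x_i)}{|a-x_i|}.$$
The polynomial $(v\cdot(a-\xi))^2-\beta_i^2|a-\xi|^2$ is nonzero because $d\geq 2$, and it vanishes at $\xi=x_i$. So $\beta_i$ does not belong to the field generated by $a$, $v$ and the other retained sensors, nor to its closure. The $\beta_i$ are therefore independent over $\mathbb Q$. As $D$ is $\mathbb Q$-linear and vanishes on $E$, the claim follows. ∎

## 3. Linear independence of Green's functions at generic sensors

The following statement is the core of the article. Two speeds are allowed in it because we will compare two configurations.

**Proposition 3 (Independence theorem).** *There is a constant $q_0=q_0(d)$ with the following property. Consider a generic array of $q$ sensors, and any $k$ distinct emitters whose speeds take at most two values. If*
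$$q>(d+1)k\qquad\text{or}\qquad q\ge\max(k+d-1,\ q_0),$$
*then the transfer matrix has rank $k$.*

The emitters may depend on the sensors in any way. They have about $dk$ degrees of freedom, so counting parameters gives only the first bound.

For the second, we consider a relation among the columns together with a relation among the rows. If the latter involves many rows, the travel times must satisfy more coincidences than a generic array permits (Propositions 5 to 7). Relations involving few rows are treated geometrically (Proposition 8).

Throughout this section the array is generic, and the time unit is chosen so that the speeds belong to $\{1,c\}$. Each position is shared by at most two emitters. We write $A_{IJ}$ for the submatrix of $A$ with rows $I$ and columns $J$, and set
$$\Lambda_{IJ}=\operatorname{Span}_{\mathbb Q}\{\tau_{ij}:i\in I,\ j\in J\}.$$

### 3.1. Counting parameters

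**Proposition 4.** *If the columns of $A_{IJ}$ are linearly dependent, then $|I|\le(d+1)|J|$.*

*Proof.* After shrinking $J$, we have $A_{IJ}g=0$ with all $g_j\in\mathcal R$ nonzero. Let $\gamma_j$ be the order of $g_j$. Multiplying $g$ by a power of $X$, we may assume that one $\gamma_j$ is zero. The field $E=\langle c,a_j,\gamma_j:j\in J\rangle$ then has transcendence degree at most $(d+1)|J|$.

By (C), for each $i\in I$ there are $j\ne l$ with $\tau_{ij}+\gamma_j=\tau_{il}+\gamma_l$. By (2.3), none of these sensors is generic over $E$. We conclude by Proposition 2(i). ∎

### 3.2. Coincidences between travel times

Suppose that $h\in\mathcal R^I$ and $g\in\mathcal R^J$ have no zero entry, and that
$$h^TA_{IJ}=0,\qquad A_{IJ}\,g=0.\tag{3.1}$$
Let $\eta_i$ and $\gamma_j$ be the orders of $h_i$ and $g_j$. To the cell $(i,j)$ we assign the *level* $\ell_{ij}=\tau_{ij}+\eta_i+\gamma_j$ and the *sign* $\operatorname{sgn}(h_ig_j)$. A *couple* is a pair of cells with equal levels and opposite signs.

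**Proposition 5.** *Under (3.1), there is a family $\mathcal C$ of pairwise disjoint couples such that*
$$\dim\Lambda_{IJ}\le|\mathcal C|+|I|+|J|.$$

*Proof.* Choose one couple at each level where both signs occur. Let $V$ be the $\mathbb Q$-span of these levels and of all the $\eta_i$ and $\gamma_j$. It suffices to show that $\Lambda_{IJ}\subset V$.

Otherwise, there is a $\mathbb Q$-linear map $\varphi:\mathbb R\to\mathbb Q$ that vanishes on $V$ but not on $\Lambda_{IJ}$. Note that $\varphi(\tau_{ij})=\varphi(\ell_{ij})$. The formula $\partial(pX^\mu)=\varphi(\mu)pX^\mu$ defines a derivation of $\mathcal R$. Apply it to $A_{IJ}g=0$ and multiply on the left by $h^T$. By (3.1), we get
$$\sum_{i,j}\varphi(\ell_{ij})\,h_iA_{ij}g_j=0.$$
Let $\mu$ be the least level with $\varphi(\mu)\ne0$. The nonzero terms of least order are the cells of level $\mu$, and they all carry the same factor $\varphi(\mu)$. By (C), both signs occur at that level. Thus $\mu\in V$, a contradiction. ∎

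To bound $\dim\Lambda_{IJ}$ from below, we use towers of fields $E_0\subset E_1\subset\cdots$. If $\Lambda_{IJ}\cap E_l$ contains $n_l$ numbers that are $\mathbb Q$-independent modulo $E_{l-1}$, then $\dim\Lambda_{IJ}\ge\sum_ln_l$.

**Proposition 6.** *If $n=|I|$ is large enough in terms of $d$ and $|J|\ge n/(d+1)$, then*
$$\dim\Lambda_{IJ}\ge\frac{n^2}{10(d+1)}.$$

*Proof.* Choose $I_1\subset I$ of size $\lfloor n/2\rfloor$, and let $E_0=\langle c,x_i:i\in I_1\rangle$. As long as some $a_j$, $j\in J$, is not in $E_{l-1}^d$, choose one and put $E_l=\langle E_{l-1},a_j\rangle$. Let $L$ be the number of steps.

By Proposition 2(iii), each step contributes at least $|I_1|-2d$ dimensions. This proves the claim if $L\ge n/(4d)$.

Otherwise, $E_L$ has transcendence degree at most $n/4+1$ over $\langle x_i:i\in I_1\rangle$. By Proposition 2(i), at least $n/4-1$ of the other sensors form a generic family over $E_L$. This field contains all the positions, of which at least $|J|/2$ are distinct. Adjoin those sensors one at a time. By Proposition 2(ii), each contributes at least $|J|/2$ dimensions, which again proves the claim. ∎

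### 3.3. Relations involving many sensors

**Proposition 7.** *There is a constant $n_0=n_0(d)$ with the following property. If the columns of $A_{IJ}$ are dependent, and $h^TA_{IJ}=0$ for a vector $h$ with no zero entry, then $|I|\le n_0$.*

*Proof.* Let $n=|I|$ be large. Replace $J$ by a minimal dependent set of columns. Then (3.1) holds for some $g$ with no zero entry. The rank of $A_{IJ}$ equals $|J|-1$ and is at most $n-1$. Together with Proposition 4, this gives
$$n/(d+1)\le|J|\le n.$$
Write $\Lambda=\Lambda_{IJ}$, and take $\mathcal C$ from Proposition 5. Set
$$\delta=\frac1{100(d+1)},\qquad\rho=\frac{\delta}{5(d+1)},\qquad p=\lceil n^{1/3}\rceil.$$
We will prove that $\dim\Lambda\le3\delta n^2$, which contradicts Proposition 6.

For each row $i$, define a bipartite graph $H_i$ between the other rows and the columns. Each couple $\{(i,j),(i',j')\}\in\mathcal C$ with $i'\ne i$ gives an edge $(i',j')$, with *label* $j$. Since the couples are disjoint, $H_i$ has no multiple edges and its labels are distinct. Every edge satisfies
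$$\tau_{ij}+\eta_i=\tau_{i'j'}+\eta_{i'}+\gamma_{j'}-\gamma_j.\tag{3.2}$$

*Step 1: choice of a small field.* For each row $i$ we form the following families of $p$ sets of indices. We call these sets *petals*.

* (a) If at least $p$ couples of $\mathcal C$ lie entirely in row $i$, choose $p$ of them. The petals are their pairs of columns.
* (b) If $H_i$ has a matching with $p$ edges, choose one. The petal of an edge consists of its two endpoints and its label.
* (c) For each vertex of $H_i$ of degree at least $p$, choose $p$ edges at that vertex. The petal of an edge consists of its other endpoint and its label.

There are at most $3n^2$ families in total. Within a family, each petal has at most three elements and meets at most two other petals. So the family contains at least $p/3$ disjoint petals.

Sample each row and each column independently with probability $\rho$. For a given family, the probability that fewer than $2d+2$ petals are entirely sampled is at most
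$$(2d+2)(1-\rho^3)^{\lfloor p/(6d+6)\rfloor}=o(n^{-2}).$$
By Markov's inequality, the sample has at most $4\rho n$ elements with probability at least $1/2$. We can therefore fix a sample of at most that size which contains $2d+2$ petals of every family.

Let $F$ be the closed field generated by $c$, by $x_i,\eta_i$ for the sampled rows, and by $a_j,\gamma_j$ for the sampled columns. Its transcendence degree is at most $4(d+1)\rho n+1\le\delta n$. By Proposition 2(i), after discarding at most $\delta n$ rows, the remaining sensors form a generic family over $F$. We call the remaining rows *good*.

*Step 2: structure of a good row $i$.* We make four observations.

First, fewer than $p$ couples of $\mathcal C$ lie entirely in row $i$. Otherwise a sampled petal of type (a) would give $\tau_{ij}-\tau_{ij'}\in F$, contrary to (2.3).

Second, $H_i$ has no matching with $p$ edges. Otherwise we could subtract the equations (3.2) for two sampled petals of type (b). This would give $\tau_{ij_1}-\tau_{ij_2}\in F$ for two distinct sampled columns, contrary to (2.3).

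Third, no good row $i'$ has degree at least $p$ in $H_i$. Otherwise the same subtraction, for two sampled petals at $i'$, would eliminate both $\eta_i$ and $\eta_{i'}$. It would give $\tau_{ij_1}-\tau_{ij_2}\in\langle F,x_{i'}\rangle$, whereas $x_i$ is generic over that field.

Fourth, say that a column $j'$ is *attached* to $i$ if it has degree at least $p$ in $H_i$. We claim that in this case
$$a_{j'}\notin F^d\qquad\text{and}\qquad a_{j'}\in\langle F,x_i\rangle^d.\tag{3.3}$$
Take $2d+2$ sampled petals $\{i_l,j_l\}$ at $j'$. The rows $i_l$ are distinct, and so are the labels $j_l$. By (3.2),
$$\tau_{ij_l}-\tau_{ij_1}\equiv\tau_{i_lj'}-\tau_{i_1j'}\pmod F.$$
If $a_{j'}\in F^d$, this contradicts (2.3). It also shows that the $2d+2$ numbers $\tau_{i_lj'}$ are congruent modulo $\langle F,x_i\rangle$. They span at most one dimension modulo that field, so Proposition 2(iii) gives the second half of (3.3).

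A column cannot be attached to two good rows $i\ne i'$. Indeed, by (3.3), the fields $\langle F,x_i\rangle$ and $\langle F,x_{i'}\rangle$ would share an element transcendental over $F$. Then $\langle F,x_i,x_{i'}\rangle$ would have transcendence degree at most $2d-1$ over $F$, which is false.

Let $J_*$ be the set of columns attached to some good row, and let $\pi(j)$ be the row to which $j\in J_*$ is attached. Put $M=\lceil|J_*|/2\rceil$.

*Step 3: counting the couples.* At most $\delta n^2$ couples of $\mathcal C$ meet a discarded row. At most $np$ lie within a single good row.

Let $i$ be good. Consider the edges $(i',j')$ of $H_i$ such that $i'$ is good and $j'$ is not attached to $i$. Both endpoints of such an edge have degree less than $p$. One of them is covered by a fixed maximal matching of $H_i$, which covers fewer than $2p$ vertices. So there are fewer than $2p^2$ such edges.

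Apart from at most $\delta n^2+np+2np^2$ exceptions, every couple of $\mathcal C$ therefore has the form
$$\{(\pi(j'),j),\ (\pi(j),j')\},\qquad j,j'\in J_*.$$
Such a couple is determined by the pair $\{j,j'\}$. Define $\sigma(j)=\operatorname{sgn}(h_{\pi(j)}g_j)$. The product of the signs of the two cells is $\sigma(j)\sigma(j')$, and it must equal $-1$. There are at most $|J_*|^2/4\le M^2$ pairs with that property. Since $np^2=o(n^2)$, Proposition 5 yields
$$\dim\Lambda\le M^2+2\delta n^2.\tag{3.4}$$

*Step 4: few columns are attached.* Choose columns $j_1,\dots,j_M\in J_*$ with distinct positions. List the good rows as $i_1,i_2,\dots$, so that $\pi(j_l)$ occurs among the first $l$ rows for each $l$. Put $F_e=\langle F,x_{i_1},\dots,x_{i_e}\rangle$.

By (3.3), $a_{j_l}\in F_{e-1}^d$ whenever $l<e$. By Proposition 2(ii), the numbers $\tau_{i_ej_l}$ with $l\le\min(e-1,M)$ are independent modulo $F_{e-1}$. They belong to $F_e$. As there are at least $(1-\delta)n$ good rows,
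$$\dim\Lambda\ge(1-\delta)nM-\frac{M(M+1)}2.$$
Comparing with (3.4), we obtain
$$M\Big((1-\delta)n-\frac{3M+1}2\Big)\le2\delta n^2.$$
Since $M\le(n+1)/2$, the bracket is at least $n/5$ for large $n$. Hence $M\le10\delta n$, and (3.4) gives $\dim\Lambda\le(100\delta^2+2\delta)n^2\le3\delta n^2$. ∎

*Remark 3.1.* Coincidences of the form found in Step 3 do occur for generic arrays. If all speeds are equal and $a_j=-x_j$, then $\tau_{ij}=\tau_{ji}$ for all $i,j$. The positivity of the entries (2.2) allows only about half of these pairs to be couples, and Step 4 depends on that factor.

### 3.4. Relations involving few sensors

**Proposition 8.** *For every $n$ there is a constant $k_0(n,d)$ such that, if $|I|=n$ and the rows of $A_{IJ}$ satisfy $d$ independent relations, then $|J|\le k_0(n,d)$.*

*Proof.* By Cramer's rule, we can choose $d$ independent relations whose coefficients are zero or, up to sign, minors of $A_{IJ}$. Below, $h$ denotes any one of them. Each coefficient involves at most $n!$ powers of $X$. Let $S$ be the set of differences of all the exponents that occur, so that $|S|\le(dn\cdot n!)^2$.

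Assume that $|J|$ is very large, and keep at least half of the columns so that they have a common speed. Their positions are distinct. For each column $j$, form a graph on $I$ by joining $i<i'$ when $\tau_{ij}-\tau_{i'j}\in S$, and label the edge with that difference. There are at most $(|S|+1)^{n^2}$ labelled graphs. Keep the columns that have the most frequent one.

On each connected component $C$ of this graph, we can write $\tau_{ij}=\rho_{Cj}+e_i$, with $e_i$ independent of $j$. Terms $h_iA_{ij}$ from different components have no power of $X$ in common. Therefore
$$\sum_{i\in C}h_iA_{ij}=0\quad\text{for every component }C.\tag{3.5}$$
Among $N$ numbers, at least $\sqrt N$ are all equal or all distinct. Applying this to each component in turn, we keep at least $\max(n,2)$ columns on which each map $j\mapsto\rho_{Cj}$ is constant or injective.

We now partition $I$ into *blocks*. If $\rho_{Cj}$ is constant, $C$ is a block, and (3.5) is a nontrivial linear equation for the restriction of $h$ to it.

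If $\rho_{Cj}$ is injective, split $C$ into the blocks $C_e=\{i\in C:e_i=e\}$. Then (3.5) is a linear system for the unknowns $X^e\sum_{i\in C_e}h_i$. After removing a nonzero factor from each equation, its coefficients are power series in $y$ with constant terms $(\rho_{Cj}+e)^{-\alpha}$. Every square matrix of these constant terms is invertible. This follows from
$$(\rho+e)^{-\alpha}=\frac1{\Gamma(\alpha)}\int_0^\infty u^{\alpha-1}\exp(-u\rho)\exp(-ue)\,du,$$
the continuous Cauchy–Binet formula, and the fact that $\det[\exp(-u_l\rho_j)]$ has a constant nonzero sign when the $\rho_j$ are distinct and $u_1<u_2<\cdots$. Hence $\sum_{i\in C_e}h_i=0$ for each $e$.

Our $d$ independent vectors thus satisfy one common nontrivial equation on each block. So there are at most $n-d$ blocks. We can then choose $d$ pairs $\{i,i'\}$, each within a block, that form a forest. For a generic array, the $d$ vectors $x_i-x_{i'}$ are linearly independent.

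In both kinds of block, $r_{ij}^2-r_{i'j}^2$ does not depend on $j$. Equivalently, $(x_i-x_{i'})\cdot a_j$ does not depend on $j$. All the remaining positions therefore coincide, a contradiction. ∎

### 3.5. Proof of Proposition 3

Suppose that $\mathbf G$ has rank less than $k$. By Proposition 1, so does $A$. Proposition 4 gives $q\le(d+1)k$, which settles the first case.

If also $q\ge k+d-1$, the rows of $A$ satisfy at least $d$ independent relations. Let $I$ be the union of the supports of all row relations. A suitable real linear combination of them has support exactly $I$. Proposition 7 gives $|I|\le n_0$, and Proposition 8 gives $k\le k_1:=\max_{n\le n_0}k_0(n,d)$. Hence $q\le(d+1)k_1$, and it suffices to take $q_0=(d+1)k_1+1$. ∎

## 4. The number of sensors

### 4.1. Sufficient conditions

Let $\mathcal A$ be the real algebra generated by $1$ and the functions $s\mapsto G(r,s/c)$, for $r,c>0$. We call signals $f_1,\dots,f_m$ *incoherent* if their Laplace transforms are linearly independent over $\mathcal A$. For $d=3$, this means that no nontrivial finite linear combination of delayed copies of the signals vanishes.

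**Proposition 9 (Identification).** *Consider a generic array, and two configurations with at most $m$ sources each and the same recordings. They have the same speed, positions and signals in each of the following cases:*

*(i) $q\ge\max(2m+d-1,q_0)$, or $q>2(d+1)m$;*

*(ii) the signals of the first configuration are incoherent, and either $q\ge\max(m+d,q_0)$ or $q>(d+1)(m+1)$.*

*Proof.* (i) Subtract the two expressions (2.1), and merge the terms that come from the same emitter. We get a linear relation among the columns of at most $2m$ distinct emitters. By Proposition 3 it is trivial. Since the signals are nonzero, the two configurations have the same emitters, carrying the same signals.

(ii) Let $\mathbf G$ and $\mathbf G'$ be the two transfer matrices. If $h\in\mathcal A^q$ and $h^T\mathbf G'=0$, then $\sum_j(h^T\mathbf G)_j\hat f_j=0$. Incoherence gives $h^T\mathbf G=0$. So each column of $\mathbf G$ lies in the span of the columns of $\mathbf G'$ over the fraction field of $\mathcal A$.

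By Proposition 3 with $k\le m+1$, every emitter of the first configuration is then an emitter of the second. There are at most $m$ emitters in total, and we conclude as in (i). ∎

This proof uses nothing about the transforms of the second family of signals except that they are holomorphic in a right half-plane. We will need this in Section 5.

### 4.2. Necessary conditions

**Proposition 10 (Sharpness).** *Consider an arbitrary array, a fixed speed, and any $m\ge1$.*

*(i) If $q\le2m+d-2$, there are two different configurations with at most $m$ sources each and the same recordings.*

*(ii) If $d=3$ and $q\le m+2$, any $m$ incoherent signals can be placed so that a different configuration with at most $m$ sources has the same recordings.*

*Proof.* By adding sensors, we may assume equality in the bound on $q$. If all sensors lie in a hyperplane, place the sources on one side of it and compare with their mirror images.

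Otherwise, choose $d$ affinely independent sensors. The points equidistant from them form a line $\mathcal D$. For emitters on $\mathcal D$, the corresponding $d$ rows of the transfer matrix are equal, so its rank is at most $q-d+1$.

(i) Take $2m$ emitters on $\mathcal D$. The rank is at most $2m-1$. By Cramer's rule there is a nonzero kernel vector whose entries are zero or, up to sign, minors on one fixed set of rows. These minors are transforms of signals, being sums of products of such transforms.

At least two entries are nonzero. Divide the corresponding sources into two nonempty groups of size at most $m$, and change the sign of the signals in one group. The two groups have the same recordings.

(ii) Choose at most $m$ emitters on $\mathcal D$ whose columns form a basis of the span of all columns from $\mathcal D$. Place the given signals at $m$ other points of $\mathcal D$. By Cramer's rule, their recordings are produced by the first emitters, with transforms that are combinations of the $\hat f_j$ with ratios of exponential sums as coefficients.

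A nonzero exponential sum can be written $be^{-\mu s}(1-P(s))$, where $P$ involves only terms $e^{-\mu's}$ with $\mu'>0$. By the geometric series, its inverse is the transform of a signal. We thus obtain signals, and they are not all zero by incoherence. ∎

Propositions 9 and 10 show that **for $m\ge q_0/2$, the least number of sensors that identifies all configurations of at most $m$ sources is exactly $2m+d-1$**. This number is the same whether the speed is known or not.

*Remark 4.1.* For $m=1$ and unknown speed, $d+1$ sensors never suffice. If they do not lie in a hyperplane, they lie on a sphere. Let $a\ne a'$ be inverse points with respect to it. Then $|x-a'|=\beta|x-a|$ on the sphere, for a constant $\beta>0$. By (2.1), the source $(a,c,f)$ has the same recordings as $(a',\beta c,\beta^{d-2}f)$.

## 5. Gaussian process regression and the 3 dimensional wave equation

From now on $d=3$, and $w$ solves $c^{-2}\partial_t^2w=\Delta w$.

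### 5.1. Radial initial conditions

A *bump* with centre $a$ and radius $R$ is a nonzero pair of initial conditions
$$w(x,0)=u(|x-a|),\qquad\partial_tw(x,0)=v(|x-a|),$$
where $u$ and $v$ are bounded and vanish beyond $R$. We always assume that the closed ball $\overline B(a,R)$ contains no sensor. With $r=|x-a|$, d'Alembert's formula applied to $rw$ gives
$$w(x,t)=\frac{f(t-r/c)-f(t+r/c)}{4\pi r},\qquad f(t)=-2\pi ct\,u(c|t|)+\frac{2\pi}c\int_{c|t|}^\infty\rho\,v(\rho)\,d\rho.\tag{5.1}$$
The odd and even parts of $f$ determine $u$ and $v$. The signal $f$ is supported in $[-R/c,R/c]$, and every nonzero smooth signal with such a support comes from a smooth bump.

At a sensor, $f(t+r/c)=0$ for $t\ge0$ and $f(t-r/c)=0$ for $t\le0$. The trace on $t\ge0$, extended by zero, is thus the recording of a point source with signal $f$.

**Proposition 11.** *Proposition 9 holds for sums of at most $m$ bumps with distinct centres, observed for $t\ge0$. Conversely, for any array with $q\le2m+1$, there are two different smooth initial conditions of this form with the same speed and the same traces.*

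*Proof.* The first statement follows from (5.1). For the second, follow the proof of Proposition 10(i). The coplanar case is unchanged.

In the other case, choose the $2m$ points within a distance $\varepsilon$ of a point of $\mathcal D$ that is not a sensor. All the exponents in the kernel vector are then within $2m\varepsilon/c$ of one number. After a common time shift and a convolution with a nonzero smooth function of small support, the signals are smooth and supported in $[-3m\varepsilon/c,3m\varepsilon/c]$. For small $\varepsilon$, they define bumps that avoid the sensors.

If the two initial conditions were equal, $\sum_j\hat f_j(s)e^{-s|x-a_j|/c}/|x-a_j|$ would vanish for large $|x|$. By analyticity it would vanish for all $x$ other than the $a_j$. Letting $x\to a_j$ would give $f_j=0$ for every $j$, which is false. ∎

**Proposition 12 (Draws from the prior are incoherent).** *Let $f_1,\dots,f_m$ be independent Gaussian processes. Suppose that the law of $f_j$ has full support in the space of continuous functions vanishing outside a compact interval of positive length. Then they are almost surely incoherent.*

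*Proof.* A nontrivial relation $\sum_jp_j\hat f_j=0$ has exponential sums $p_j$ as coefficients. It suffices to exclude those with $p_1\ne0$ and a given number of terms. These depend smoothly on a finite number $P$ of real parameters. There are $P+1$ distinct rational points $s_l$ at which $p_1$ does not vanish, and by countability we may fix them too.

Conditionally on $f_2,\dots,f_m$, the relation places the vector $(\hat f_1(s_l))_l\in\mathbb R^{P+1}$ in a smooth image of an open subset of $\mathbb R^P$. That image is Lebesgue null. The vector is Gaussian, and it is nondegenerate because the law has full support and distinct exponentials are linearly independent. The event thus has probability zero. ∎

### 5.2. Consistency of WIGPR

By (5.1), a Gaussian prior on the profiles of $m$ bumps is a Gaussian prior on their signals $f=(f_1,\dots,f_m)$. It depends on a hyperparameter $\theta\in\Theta$, which contains $c$, the $a_j$, the $R_j$, and possibly length scales and variances. We make the following assumptions.

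$(A_1)$ The parameters $(c,a_j,R_j)$ range over a compact set. On this set $c>0$, the centres are distinct, and $R_j<r_{ij}\le cT-R_j$ for all $i,j$. Here $T$ is the duration of the experiment.

$(A_2)$ Under $\theta$, $f$ is a centred Gaussian element of $H^1(\mathbb R)^m$, with $f_j$ supported in $[-R_j/c,R_j/c]$. Moreover $\sup_\theta\mathbb E_\theta\|f\|_{H^1}^2<\infty$. We denote its reproducing kernel Hilbert space by $\mathcal H_\theta$.

$(A_3)$ The true wave $w^*$ has the speed and centres of some $\theta^*\in\Theta$. Its $m$ signals are nonzero and belong to $H^1$, and $f^*$ is a uniform limit of elements of $\mathcal H_{\theta^*}$.

$(A_4)$ The data are $Y_{il}=w^*(x_i,lT/N)+\xi_{il}$, for $1\le i\le q$ and $1\le l\le N$. The errors $\xi_{il}$ are i.i.d., centred and of finite variance.

The truncated Matérn priors of [6, Section 5] satisfy $(A_2)$ when their hyperparameters range over a compact set of positive values. Indeed, their signals are constant multiples of $tZ(c^2t^2)\varphi(c|t|/R)$ and of $(Z(R^2)-Z(c^2t^2))\mathbf 1_{c|t|\le R}$, with $Z$ a Matérn $5/2$ process and $\varphi$ a smooth cutoff.

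Fix $\lambda>0$, which need not equal the noise variance. Let $K_\theta$ be the prior covariance matrix of the $qN$ sampled values, and let
$$\mathcal L(\theta)=Y^T(K_\theta+\lambda I)^{-1}Y+\log\det(K_\theta+\lambda I).$$
Let $\theta_N$ be any measurable choice with $\mathcal L(\theta_N)\le\inf\mathcal L+1$, and let $w_N$ be the corresponding Kriging mean.

**Proposition 13 (Consistency).** *Assume $(A_1)$–$(A_4)$ and that the array is generic. Suppose that one of the following holds:*

*(i) $q\ge\max(2m+2,q_0)$, or $q\ge8m+1$;*

*(ii) the true signals are incoherent, and either $q\ge\max(m+3,q_0)$ or $q\ge4m+5$.*

*Then, as $N\to\infty$, the estimated speed and centres converge in probability to the true ones, up to relabelling. For each $t$, the functions $w_N(\cdot,t)$ and $\partial_tw_N(\cdot,t)$ converge in probability to $w^*(\cdot,t)$ and $\partial_tw^*(\cdot,t)$ in the sense of distributions. This applies in particular to the initial conditions.*

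*Proof. Step 1: convergence of the traces.* Let $S_\theta f$ be the vector of the $q$ traces generated by $f$. By $(A_1)$ they are supported in $[0,T]$. By $(A_2)$, $\|S_\theta f\|_{H^1}\le C\|f\|_{\mathcal H_\theta}$, uniformly in $\theta$.

Write $\|\cdot\|_N$ for the Euclidean norm of the $qN$ samples. We use the standard identity (see [16, Chapter 6])
$$\lambda Y^T(K_\theta+\lambda I)^{-1}Y=\min_{f\in\mathcal H_\theta}\big(\|Y-S_\theta f\|_N^2+\lambda\|f\|_{\mathcal H_\theta}^2\big).\tag{5.2}$$
For $\theta=\theta_N$, the minimizer $f_N$ is the vector of signals of $w_N$.

Let $\Pi$ be the orthogonal projection that averages each time series over consecutive blocks of $\lceil N^{1/3}\rceil$ samples, the last block being possibly shorter. Its rank is $O(N^{2/3})$, so $\|\Pi\xi\|_N=O_P(N^{1/3})$. The Cauchy–Schwarz inequality on each block gives, for $z\in H^1(0,T)^q$,
$$\|(I-\Pi)z\|_N\le CN^{-1/6}\|z'\|_{L^2}.$$
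Consequently, uniformly in $z$,
$$|\langle\xi,z\rangle_N|\le O_P(N^{1/3})\big(\|z\|_N+\|z'\|_{L^2}\big).\tag{5.3}$$
For $K=K_{\theta^*}$, Fischer's determinant inequality and $(A_2)$ also give
$$\log\det(I+K/\lambda)\le\operatorname{rank}(\Pi)\log\Big(1+\frac{\operatorname{tr}K}\lambda\Big)+\frac{\operatorname{tr}\big((I-\Pi)K(I-\Pi)\big)}\lambda=o(N).$$

By $(A_3)$, for each $\varepsilon>0$ some fixed element of $\mathcal H_{\theta^*}$ has traces uniformly within $\varepsilon$ of the true ones. Hence the minimum (5.2) at $\theta^*$ is at most $\|\xi\|_N^2+o_P(N)$.

Put $z_N=S_{\theta_N}f_N-S_{\theta^*}f^*$. Since $\mathcal L(\theta_N)\le\mathcal L(\theta^*)+1$ and $\log\det(I+K_{\theta_N}/\lambda)\ge0$, we obtain
$$\|z_N\|_N^2+\lambda\|f_N\|_{\mathcal H_{\theta_N}}^2\le2\langle\xi,z_N\rangle_N+o_P(N).$$
Combine this with (5.3) and the bound $\|z_N'\|_{L^2}\le C(1+\|f_N\|_{\mathcal H_{\theta_N}})$. We get $\|z_N\|_N+\|z_N'\|_{L^2}=o_P(\sqrt N)$. Therefore, in probability,
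$$\|z_N\|_{L^2}^2\le\frac{2T}N\|z_N\|_N^2+\frac{2T^2}{N^2}\|z_N'\|_{L^2}^2\longrightarrow0.$$

*Step 2: convergence of the parameters.* By the subsequence criterion for convergence in probability, we may now work with a deterministic sequence such that $z_N\to0$ in $L^2$. Consider any subsequence along which the speed and centres converge. Let $\mathbf G_N$, $\mathbf G_\infty$ and $\mathbf G_*$ be the estimated, limiting and true transfer matrices. Then
$$\mathbf G_N\hat f_N\longrightarrow\mathbf G_*\hat f^*\quad\text{locally uniformly on }\mathbb C.$$

By Proposition 3, some $m\times m$ minor $\Delta_\infty$ of $\mathbf G_\infty$ is not identically zero. Let $\Delta_N$ be the same minor of $\mathbf G_N$. By Cramer's rule, $\Delta_N\hat f_N$ converges locally uniformly. So $\hat f_N$ converges uniformly on every circle that avoids the zeros of $\Delta_\infty$. By the maximum principle, it converges locally uniformly to an entire function $\Phi$, and $\mathbf G_\infty\Phi=\mathbf G_*\hat f^*$.

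The proof of Proposition 9 applies to this equality. After relabelling, the limiting speed and centres are the true ones, and $\Phi=\hat f^*$. By compactness, the whole sequence converges up to relabelling.

*Step 3: convergence of the wave.* We need a polynomial bound for $\hat f_N$ on the imaginary axis, which we get by a classical division argument. The Turán–Nazarov inequality [14] concerns sums $P(\omega)=\sum_{l=1}^Lb_le^{i\mu_l\omega}$ with real $\mu_l$. It states that, for intervals $I'\subset I''$ and an absolute constant $C_0$,
$$\sup_{I''}|P|\le\big(C_0|I''|/|I'|\big)^{L-1}\sup_{I'}|P|.$$
The minor $\Delta_N$ has at most $L=m!$ terms, and $\sup_{0\le\omega\le1}|\Delta_N(i\omega)|$ is bounded below for large $N$. For each real $\omega$ there is thus a point $s_0$ with
$$|s_0-i\omega|\le1,\qquad|\Delta_N(s_0)|\ge C^{-1}(1+|\omega|)^{-L}.$$

On the strip $|\operatorname{Re}s|\le2$, both $\Delta_N$ and $\Delta_N\hat f_{N,j}$ are bounded by a constant $B$, the latter by Cramer's rule. There the function $\log(B/|\Delta_N|)$ is nonnegative and superharmonic. By the Poisson formula, its mean on the circle $|s-i\omega|=2$ is at most three times its value at $s_0$. Since $\log|\hat f_{N,j}|$ is subharmonic and at most $\log(B/|\Delta_N|)$, we obtain
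$$|\hat f_{N,j}(i\omega)|\le\big(B/|\Delta_N(s_0)|\big)^3\le C(1+|\omega|)^{3L}.$$
By dominated convergence, $f_N\to f^*$ in $H^{-3L-1}(\mathbb R)^m$.

Finally, let $\psi\in C_c^\infty(\mathbb R^3)$, and let $\psi_a(\rho)$ be the mean of $\psi(a+\rho\gamma)$ over unit vectors $\gamma$. The wave (5.1) satisfies
$$\int_{\mathbb R^3}w(x,t)\psi(x)\,dx=\int_{\mathbb R}f(t-\rho/c)\,\rho\,\psi_a(\rho)\,d\rho.$$
This pairs $f$ with a test function that depends smoothly on $(a,c,t)$. The convergence of $w_N(\cdot,t)$ and of $\partial_tw_N(\cdot,t)$ follows. ∎

*Remark 5.1.* The radii $R_j$ need not be estimated consistently for Proposition 13 to hold. Their overestimation, observed in [6], is therefore no obstacle to consistency. For the two-bump model of [6], 17 generic sensors outside the admissible balls suffice, independently of the value of $q_0$.

## 6. Conclusion and perspectives

For large $m$, exactly $2m+d-1$ sensors are needed to identify $m$ spherical waves, and almost every array of that size succeeds. The lower bound comes from sources lying on a line equidistant from $d$ sensors. Proposition 3 shows that no other placement does worse. In dimension 3, WIGPR tuned by marginal likelihood is consistent with this optimal number of sensors.

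Three questions remain open. The first is the threshold for small $m$. We expect $2m+d-1$ to be correct for every $m$ when the speed is known, but the counting in Proposition 7 is asymptotic. The second is quantitative stability, including rates in Proposition 13, on which algebraic genericity gives no information. The third is the case of sensors inside the bumps, where the traces for $t\ge0$ are no longer those of point sources.
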